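\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Characterization and sharp bounds in DPS systems]
{Characterization and sharp insensitive bounds\\ for the stationary queue lengths\\
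in Discriminatory Processor Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two main results are proved for the stable discriminatory processor sharing
(DPS) system with Poisson arrivals and arbitrary positive service requirements
of finite mean. The first is a characterization theorem. Unless all weights are
equal, the stationary queue-length probabilities, known on a set of load vectors
of positive measure, determine all the service time distributions up to one
common scale factor. The second result measures this sensitivity. For given
weights and loads, we find the exact infimum and supremum, over all service time
distributions, of the expectation of every increasing directionally convex
function of the queue lengths that has polynomial growth. The same two explicit
distributions are extremal for all these functions, and also for the exponential
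decay rate of every nonnegative linear combination of the queue lengths. As
applications, we obtain the best possible insensitive bounds on the mean
conditional sojourn time, and the sojourn time tail of a class with regularly
varying service requirement, under no further condition on the other classes.
\end{abstract}
\maketitle

\section{Introduction}

The discriminatory processor sharing (DPS) policy goes back to Kleinrock
\cite{Kleinrock}. One server is shared by flows of $I$ classes, and class $i$
has a weight $g_i>0$. When $n_1,\ldots,n_I$ flows of the respective classes are
present, each flow of class $i$ is served at the rate
$$
\frac{g_i}{g_1n_1+\ldots+g_In_I}.
$$
Equal weights give Egalitarian processor sharing (PS). Under Poisson arrivals
that system is \textit{insensitive}: its stationary queue-length distribution
depends on the input only through the loads of the classes. Much less is known
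for unequal weights. Fayolle, Mitrani and Iasnogorodski \cite{FMI} obtained
equations for the mean conditional sojourn times, and Avrachenkov et al.\
\cite{AABN} proved that the mean queue lengths are finite in every stable
system. Grishechkin \cite{Grishechkin} and Rege and Sengupta \cite{RS94}
described the system with general service times by nonlinear integral
equations. The moments of the queue lengths in the Markovian system were found
in \cite{RS96}. Further results, including bounds on mean values, are reviewed
in \cite{Aalto} and \cite{Altman}.

It follows from the work of Bonald and Prouti\`ere \cite{BP02} that DPS with
unequal weights is not insensitive. In \cite{BP04} the same authors bounded its
stationary distribution, in the usual stochastic order, by two insensitive
distributions. Their upper bound exists only under a condition stronger than
stability. Abramov \cite{Abramov} built a study of tail asymptotics on these two
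distributions. He also proved a characterization theorem: the stationary
probabilities of the Markovian system have a closed product geometric form only
in the Egalitarian case. That work leads to two questions. Which features of the
service time distributions affect the stationary probabilities? And how far can
the performance move when these distributions change and the loads do not?

The present paper has one main result for each question. The first
(Theorem \ref{thm-char}) says that \textit{every} feature other than the unit of
time matters. If two weights differ, however slightly, then the stationary
probabilities, as functions of the loads, determine all the service time
distributions up to a common scale.

The second result (Theorem \ref{thm-bounds}) gives the exact range of
sensitivity for increasing directionally convex costs of polynomial growth. This
class contains all mixed moments of the queue lengths and the expected excess of
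any nonnegative linear combination of them over any level. The result holds for
any number of classes, any weights and all stable loads. The two extremal
distributions are those of \cite{BP04} and \cite{Abramov} with explicitly
corrected loads. They also give the exact extremes of the tail decay rates
(Theorem \ref{thm-decay}) and of the mean conditional sojourn times
(Theorem \ref{thm-soj}).

These two distributions are not new. Van Kessel, N\'u\~nez-Queija and Borst
\cite{KNB} found the limits of DPS under a strict separation of the time scales
of the classes, and used them as approximations. What we prove is that two of
these limits bound every system with the same weights and loads. The idea that
very fast and very slow regimes give bounds is familiar for a queue in an
exogenous environment; see, e.g., \cite{DPR}. In DPS there is no exogenous
environment, since every class acts on all the others. For Egalitarian PS,
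insensitive bounds on the moments of the sojourn time are due to Cheung, van den
Berg and Boucherie \cite{CBB}. The tail relation in Theorem \ref{thm-soj}(iii)
was proved by Borst, van Ooteghem and Zwart \cite{BOZ} for more general arrivals,
but under additional conditions on the service time distributions.

We use the branching representation of \cite{Grishechkin}. The new tool is an
exact identity (Lemma \ref{lem-id}) for the difference between the unknown
stationary distribution and an arbitrary trial distribution. One choice of the
trial distribution leads to the characterization theorem. For two other choices
the difference is an integral of second differences of the cost function, and so
it has a sign.

Section \ref{notation} specifies the system and states the results, and Section
\ref{Proofs} proves them. Section \ref{Num} compares the new bounds with the
earlier ones numerically. Section \ref{Conclusion} contains final remarks and an
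open problem.

\section{The system, notation and main results}\label{notation}

There are $I\geq2$ classes. Flows of class $i$ ($i$-flows) arrive in a Poisson
process of rate $\lambda_i>0$. Their service requirements are copies of a random
variable $B_i$ with $\Prob\{B_i>0\}=1$ and $\E B_i<\infty$. All arrival
processes and service requirements are independent. The loads are
$\rho_i=\lambda_i\E B_i$, and the load vector $\brho$ belongs to
$$
\mathcal{R}=\{\brho:\ \rho_1,\ldots,\rho_I>0,\ \ \rho:=\rho_1+\ldots+\rho_I<1\}.
$$
These assumptions hold in all the theorems. Let $\bQ=(Q_1,\ldots,Q_I)$ be the
stationary queue-length vector under DPS with the weights
$\bg=(g_1,\ldots,g_I)$, and let $P_\bn=\Prob\{\bQ=\bn\}$.

We write $\zero$ and $\one$ for the vectors of zeros and ones, $\one_i$ for the
$i$th unit vector, and
$$
|\bn|=\sum_i n_i,\qquad w(\bn)=\sum_i g_in_i,\qquad
\bz^\bn=\prod_i z_i^{n_i},\qquad \nabla_if(\bn)=f(\bn+\one_i)-f(\bn).
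$$
A ratio $0/0$ is read as zero.

\begin{thm}\label{thm-char}
Consider two DPS systems with $I$ classes, with weights $\bg$, $\tilde\bg$ and
service requirements $B_i$, $\tilde B_i$. For $\brho\in\mathcal{R}$, give them
the arrival rates $\rho_i/\E B_i$ and $\rho_i/\E\tilde B_i$, respectively. The
following are equivalent.
\begin{enumerate}
\item[(a)] The two systems have the same stationary probabilities for a set of
$\brho\in\mathcal{R}$ of positive Lebesgue measure.
\item[(b)] They have the same stationary probabilities for all
$\brho\in\mathcal{R}$.
\item[(c)] The vectors $\bg$ and $\tilde\bg$ are proportional, and either
$g_1=\ldots=g_I$, or there is $b>0$ such that $\tilde B_i$ is distributed as
$bB_i$ for every $i$.
\end{enumerate}
\end{thm}

For the remaining theorems, number the classes so that
$$
g_1\leq g_2\leq\ldots\leq g_I.
$$

\begin{defn}
The class $\mathcal{F}$ consists of the functions
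$f:\mathbb{Z}_+^I\to\mathbb{R}$ of at most polynomial growth such that
$\nabla_if\geq0$ and $\nabla_i\nabla_jf\geq0$ for all $i$ and $j$, including
$i=j$.
\end{defn}

Functions satisfying these inequalities are called \textit{increasing
directionally convex}; see \cite{MS}. Examples are the monomials in
$n_1,\ldots,n_I$ and the functions $(\langle\bc,\bn\rangle-y)^+$ with
$\bc\geq\zero$.

Let $\mathrm{NB}(\alpha,q)$ be the negative binomial distribution, with
probabilities $(\alpha)_kq^k(1-q)^\alpha/k!$, where
$(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. Put
$$
q_i^+=\frac{\rho_i}{1-\sum_{j<i}\rho_j},\qquad
q_i^-=\frac{\rho_i}{1-\sum_{j>i}\rho_j}.
$$

\begin{defn}
The random vectors $\bQ^+$ and $\bQ^-$ are given by the conditional
distributions
\begin{align}
Q_i^+\mid(Q_j^+)_{j>i}\ &\sim\
\mathrm{NB}\Big(1+\sum_{j>i}\frac{g_j}{g_i}Q_j^+,\ q_i^+\Big),\label{eq-Q+}\\
Q_i^-\mid(Q_j^-)_{j<i}\ &\sim\
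\mathrm{NB}\Big(1+\sum_{j<i}\frac{g_j}{g_i}Q_j^-,\ q_i^-\Big).\label{eq-Q-}
\end{align}
We write $P_\bn^\pm=\Prob\{\bQ^\pm=\bn\}$. For a class $k$, the vectors
$\bQ^{+,k}$ and $\bQ^{-,k}$ are defined in the same way, with the summand $1$
replaced by $\max(1,g_k/g_i)$ in \eqref{eq-Q+} and by $\min(1,g_k/g_i)$ in
\eqref{eq-Q-}.
\end{defn}

These distributions depend only on $\bg$ and $\brho$. They are proper for every
$\brho\in\mathcal{R}$, and each has a finite exponential moment (see Section
\ref{CaN}).

\begin{thm}\label{thm-bounds}
For all service time distributions and all $f\in\mathcal{F}$,
\begin{equation}\label{eq-main}
\E f(\bQ^-)\leq\E f(\bQ)\leq\E f(\bQ^+).
\end{equation}
For every $\bg$, $\brho$ and $f\in\mathcal{F}$, the two bounds are the infimum
and the supremum of $\E f(\bQ)$ over all systems with these weights and loads.
This remains true if only exponential service times are allowed.
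\end{thm}

For example, the supremum of the mean queue length of each class is found from
$$
\E Q_i^+=\frac{\rho_i}{1-\sum_{j\leq i}\rho_j}
\Big(1+\sum_{j>i}\frac{g_j}{g_i}\E Q_j^+\Big),\qquad i=I,I-1,\ldots,1,
$$
and the infimum from the same recursion with the order of the classes reversed.

For a nonzero vector $\bc\geq\zero$, define the decay rate
$$
\eta(\bc)=-\limsup_{N\to\infty}\frac{\ln\Prob\{\langle\bc,\bQ\rangle>N\}}{N}
=\sup\{s:\ \E\mathrm{e}^{s\langle\bc,\bQ\rangle}<\infty\}.
$$
Let $\eta^\pm(\bc)$ be the same quantity for $\bQ^\pm$. These two numbers are
the roots of the explicit equations \eqref{eq-root} below.

\begin{thm}\label{thm-decay}
For all service time distributions and all nonzero $\bc\geq\zero$,
$$
0<\eta^+(\bc)\leq\eta(\bc)\leq\eta^-(\bc).
$$
The numbers $\eta^+(\bc)$ and $\eta^-(\bc)$ are the infimum and the supremum of
$\eta(\bc)$ over all systems with the given weights and loads.
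\end{thm}

Let $T_k$ be the stationary sojourn time of a $k$-flow, and let $T_k(b)$ be that
of a $k$-flow with service requirement $b>0$.

\begin{thm}\label{thm-soj}
For all service time distributions and every class $k$, the following hold.
\begin{enumerate}
\item[(i)] For every $b>0$,
$$
\frac{\E Q_k^-}{\rho_k}\leq\frac{\E T_k(b)}{b}\leq\frac{\E Q_k^+}{\rho_k}.
$$
For each $b$, these bounds are the infimum and the supremum over all systems
with the given weights and loads.
\item[(ii)] For every $b>0$ and every increasing convex function $h$ on
$\mathbb{R}_+$,
$$
\E h\big(T_k(b)/b\big)\leq\E h\big(1+w(\bQ^{+,k})/g_k\big).
$$
In particular, $T_k(b)/b$ has an exponential moment bounded in terms of $\bg$
and $\brho$ only.
\item[(iii)] If $\Prob\{B_k>t\}$ is regularly varying, then
$\Prob\{T_k>t\}\sim\Prob\{B_k>(1-\rho)t\}$ as $t\to\infty$.
\end{enumerate}
\end{thm}

\section{Proofs of the results}\label{Proofs}

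\subsection{Preliminaries}\label{Prelim}

In this subsection the order of the weights plays no role, and $I=1$ is allowed.

We first recall the time change of \cite{Grishechkin}. During a busy period, run
a \textit{virtual clock} at the speed $1/w(\bn)$ when the queue-length vector is
$\bn$. On this clock an $i$-flow is served at the rate $g_i$, so its lifetime is
$L_i=B_i/g_i$, and $j$-flows arrive at the rate $\lambda_jw(\bn)$. Regard each
arrival as a child of a flow that is present, chosen with probability
proportional to its weight. Then every living $i$-flow independently bears
$j$-flows at the rate $g_i\lambda_j$, and the busy period becomes a branching
process.

Let $\bZ_i(t)$ be the population vector at virtual time $t$ when the process
starts from one newborn $i$-flow. Put
$$
\nu(\bn)=\sum_i\lambda_i\int_0^\infty\Prob\{\bZ_i(t)=\bn\}\dd t,
\qquad\bn\neq\zero.
$$
Busy periods that begin with an $i$-flow occur at the rate $(1-\rho)\lambda_i$.
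One unit of virtual time in the state $\bn$ lasts $w(\bn)$ units of real time.
Therefore
\begin{equation}\label{eq-nu}
P_\zero=1-\rho,\qquad P_\bn=(1-\rho)w(\bn)\nu(\bn),\quad\bn\neq\zero,
\end{equation}
and summation over $\bn$ gives
\begin{equation}\label{eq-mass}
\sum_i\lambda_i\int_0^\infty\E w(\bZ_i(t))\dd t=\frac{\rho}{1-\rho}.
\end{equation}

For $\bz\in[0,1]^I$ define
$$
F_i(t,\bz)=\E\bz^{\bZ_i(t)},\qquad
A(t,\bz)=\sum_i\lambda_i\int_0^t\big(F_i(s,\bz)-1\big)\dd s,
$$
and let $A_\infty(\bz)=\lim_{t\to\infty}A(t,\bz)=\sum_\bn\nu(\bn)(\bz^\bn-1)$.
We often omit the argument $\bz$. A prime denotes the derivative in $t$, and
equations containing it hold for almost all $t$. With
$\partial_i=\partial/\partial z_i$ and $D=\sum_ig_iz_i\partial_i$, relation
\eqref{eq-nu} reads
\begin{equation}\label{eq-PA}
P(\bz):=\E\bz^\bQ=(1-\rho)\big(1+DA_\infty(\bz)\big).
\end{equation}

Consider an $i$-flow with remaining lifetime $l$ at time zero. Its children are
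born in a Poisson process. Hence the generating function of its family at time
$t$, including the flow itself if it is alive, is
\begin{equation}\label{eq-chi}
\chi_i(t,l)=\mathrm{e}^{g_iA(t)}\psi_i(t-l),\qquad
\psi_i(s)=\begin{cases}\mathrm{e}^{-g_iA(s)},&s\geq0,\\ z_i,&s<0.\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq-A}
F_i(t)=\E\chi_i(t,L_i),\qquad
A'(t)=\sum_i\lambda_i\big(\E\chi_i(t,L_i)-1\big).
\end{equation}

Let $R_i$ have the density $\Prob\{L_i>l\}/\E L_i$, $l>0$, and set
$$
x_i(t,\bz)=\E\chi_i(t,R_i),\qquad\bx=(x_1,\ldots,x_I).
$$
Each $x_i(t,\cdot)$ is a probability generating function, and $\bx(0,\bz)=\bz$.
Since $A(t)$ has a finite limit, $\bx(t,\bz)\to\one$ as $t\to\infty$. Finally,
for a function $H$ of $\bz$, put
$$
\mathcal{J}_iH=\frac{g_i}{\rho_i}\partial_iH-1-DH.
$$
This is a generating function version of the operators $\mathcal{J}_{i,\bn}$ of
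\cite{Abramov}, which measure the failure of detailed balance.

\begin{lem}\label{lem-id}
Let $H$ be continuously differentiable on $[0,1]^I$, with $H(\one)=0$. Then, for
$\bz\in[0,1]^I$,
\begin{equation}\label{eq-diff}
\big[A(t)+H(\bx(t))\big]'
=-\sum_i\lambda_i\big(F_i(t)-1\big)\,(\mathcal{J}_iH)(\bx(t)),
\end{equation}
and
\begin{equation}\label{eq-id}
H(\bz)-A_\infty(\bz)=\sum_i\lambda_i\int_0^\infty\big(F_i(t,\bz)-1\big)\,
(\mathcal{J}_iH)(\bx(t,\bz))\dd t.
\end{equation}
\end{lem}

\begin{proof}
By the definition of $R_i$,
$$
\mathrm{e}^{-g_iA(t)}x_i(t)=\E\psi_i(t-R_i)
=\frac{1}{\E L_i}\,\E\int_{t-L_i}^t\psi_i(s)\dd s.
$$
As $\psi_i$ is bounded, this function of $t$ is Lipschitz. Its derivative is
$$
\frac{\psi_i(t)-\E\psi_i(t-L_i)}{\E L_i}
=\frac{\lambda_ig_i}{\rho_i}\,\mathrm{e}^{-g_iA(t)}\big(1-F_i(t)\big).
$$
Thus $x_i'=g_ix_iA'-(g_i/\rho_i)\lambda_i(F_i-1)$. By the chain rule, the
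left-hand side of \eqref{eq-diff} equals
$$
A'\cdot\big(1+(DH)(\bx)\big)
-\sum_i\lambda_i(F_i-1)\frac{g_i}{\rho_i}(\partial_iH)(\bx).
$$
Substituting $A'=\sum_i\lambda_i(F_i-1)$ gives \eqref{eq-diff}. Integration over
$(0,\infty)$ gives \eqref{eq-id}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-char}}

The plan is to continue the stationary probabilities analytically to loads at
which only two classes are present, one of them very rarely. The rare class then
samples a renewal function of the other class, and both distributions can be
recovered from these samples.

\subsubsection{Auxiliary lemmas.}

Relations \eqref{eq-nu}--\eqref{eq-A} remain valid when some arrival rates are
zero.

\begin{lem}\label{lem-an}
Fix the weights and the service time distributions. Near each point of the set
$\{(\brho,\bz):\brho\geq\zero,\ \rho<1,\ \bz\in[0,1]^I\}$, the map
$(\brho,\bz)\mapsto A'(\cdot,\bz)\in L^1(\mathbb{R}_+)$ is the restriction of an
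analytic map. Consequently, the same is true of $A_\infty(\bz)$ and $P(\bz)$.
\end{lem}

\begin{proof}
The function $S=A'$ is nonpositive, and it is integrable by \eqref{eq-mass}. By
\eqref{eq-A}, it is a fixed point of $\Psi=\sum_i\lambda_i\Psi_i$, where
$$
\Psi_i(S)(t)=\E\Big[\big(1_{\{L_i\leq t\}}+z_i1_{\{L_i>t\}}\big)
\exp\Big(g_i\int_{(t-L_i)^+}^tS(s)\dd s\Big)\Big]-1.
$$
For any $S\in L^1$, Fubini's theorem gives
\begin{equation}\label{eq-fub}
\int_0^\infty\E\int_{(t-L_i)^+}^t|S(s)|\dd s\dd t=\E L_i\,\|S\|_1.
\end{equation}
Expand the exponential in $\Psi_i$. The constant term $(z_i-1)\Prob\{L_i>t\}$ is
integrable. By \eqref{eq-fub}, the term of degree $k\geq1$ has norm at most
$\max(1,|z_i|)\,\E L_i\,g_i^k\|S\|_1^k/k!$. Hence $\Psi$ is an entire
$L^1$-valued function of $(S,\brho,\bz)$.

On the convex cone $\{S\leq0\}$ the exponential is at most one. So for
$\bz\in[0,1]^I$, relation \eqref{eq-fub} shows that on this cone the derivative
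of $\Psi$ with respect to $S$ has norm at most
$\sum_i\lambda_ig_i\E L_i=\rho<1$. This has two consequences. First, $\Psi$ is
Lipschitz on the cone with constant $\rho$, so its fixed point $A'$ depends
continuously on $(\brho,\bz)$. Second, the analytic implicit function theorem
applies to the equation $S=\Psi(S)$ at $S=A'$. By continuity and local
uniqueness, the analytic solution that it provides is $A'$. The last assertion
follows from $A_\infty=\int_0^\infty A'\dd t$ and \eqref{eq-PA}.
\end{proof}

Let $G_i$ be the distribution function of $R_i$. For $0<r<1$ and $t\geq0$, put
$$
U_{i,r}(t)=\sum_{k\geq0}r^kG_i^{*k}(t).
$$
This function is continuous and nondecreasing on $[0,\infty)$, and
$1\leq U_{i,r}\leq1/(1-r)$.

\begin{lem}\label{lem-probe}
Let $i\neq j$ and $\kappa=g_j/g_i$. Suppose that $\rho_i=r\in(0,1)$ and that all
loads other than $\rho_i$ and $\rho_j$ vanish. Write $z=z_i$. Then
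\begin{equation}\label{eq-probe}
\frac{1}{1-r}\,\frac{\partial^2P(\bz)}{\partial z_j\,\partial\rho_j}
\bigg|_{\rho_j=0}
=\Big(1+\frac{z}{\kappa}\frac{\partial}{\partial z}\Big)
\frac{\Phi_{ij}(r,z)}{1-rz},
\end{equation}
where
$$
\Phi_{ij}(r,z)=\E\Big[\big(z+(1-z)U_{i,r}(R_j)\big)^{1-\kappa}\Big].
$$
\end{lem}

\begin{proof}
Apply Lemma \ref{lem-id} to the system with the two classes $i$, $j$ and to
$$
H(z)=\frac{1}{g_i}\ln\frac{1-r}{1-rz}.
$$
Here $\mathcal{J}_iH=0$ and $\mathcal{J}_jH=-1/(1-rz)$. Hence
$$
A_\infty(\bz)=H(z)+\lambda_j\int_0^\infty\frac{F_j(t)-1}{1-rx_i(t)}\dd t.
$$
Mark the quantities at $\rho_j=0$ by the superscript $0$. As $\rho_j\to0$, Lemma
\ref{lem-an} shows that $F_j-1=\Psi_j(A')$ converges in $L^1$ and that $x_i$
converges uniformly. So
$$
\frac{\partial A_\infty}{\partial\rho_j}\bigg|_{\rho_j=0}
=\frac{1}{g_j\E L_j}\int_0^\infty\frac{F_j^0(t)-1}{1-rx_i^0(t)}\dd t.
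$$
The functions $A^0$ and $x_i^0$ do not depend on $z_j$. By \eqref{eq-chi},
$F_j^0(t)$ is affine in $z_j$, with slope
$\Prob\{L_j>t\}\mathrm{e}^{g_jA^0(t)}$. Therefore
\begin{equation}\label{eq-probe2}
\frac{\partial^2A_\infty}{\partial z_j\,\partial\rho_j}\bigg|_{\rho_j=0}
=\frac{1}{g_j}\,\E\frac{\mathrm{e}^{g_jA^0(R_j)}}{1-rx_i^0(R_j)}.
\end{equation}

In the system with class $i$ alone, \eqref{eq-diff} shows that
$A^0(t)+H(x_i^0(t))$ is constant. This means that
$$
1-rx_i^0(t)=(1-rz)\mathrm{e}^{g_iA^0(t)}.
$$
After multiplication by $\mathrm{e}^{-g_iA^0(t)}$, this becomes the renewal
equation
$$
\psi_i^0(t)=1-rz+r\,\E\psi_i^0(t-R_i),\qquad t\geq0,
$$
with $\psi_i^0=z$ on the negative half-line. Its unique bounded solution is
$$
\mathrm{e}^{-g_iA^0(t)}=\psi_i^0(t)=z+(1-z)U_{i,r}(t).
$$
(This is a form of the known geometric law for the one-class branching process;
see, e.g., \cite{Lambert}.) Thus \eqref{eq-probe2} equals
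$\Phi_{ij}(r,z)/(g_j(1-rz))$. Now apply \eqref{eq-PA}. Since $A_\infty^0$ does
not depend on $z_j$, and $D$ acts on the coefficient of $z_j$ as
$g_j+g_iz\,\partial/\partial z$, we obtain \eqref{eq-probe}.
\end{proof}

\begin{lem}\label{lem-conv}
For every $t>0$,
$$
\lim_{k\to\infty}\big(k!\,G_i^{*k}(t)\big)^{1/k}=\frac{t}{\E L_i}.
$$
\end{lem}

\begin{proof}
The number $(\E L_i)^kG_i^{*k}(t)$ is the integral of $\prod_l\Prob\{L_i>s_l\}$
over the simplex $\{s_l\geq0,\ s_1+\ldots+s_k\leq t\}$, whose volume is
$t^k/k!$. Let $0<\delta<t$. The part of the simplex where some $s_l$ exceeds
$\delta$ has relative volume at most $k(1-\delta/t)^k$. Hence
$$
\Prob\{L_i>\delta\}^k\big(1-k(1-\delta/t)^k\big)
\leq k!\,G_i^{*k}(t)\Big(\frac{\E L_i}{t}\Big)^k\leq1.
$$
Take $k$th roots, let $k\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsubsection{Final part of the proof of Theorem \ref{thm-char}.}

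Condition (c) implies (b). Indeed, a common factor in the weights does not change
the policy, a common factor in the service requirements at fixed loads only
changes the unit of time, and Egalitarian PS is insensitive. Clearly (b) implies
(a).

Assume (a), and fix $\bz\in(0,1)^I$. By Lemma \ref{lem-an},
$P(\bz)-\tilde P(\bz)$ is a real analytic function on the connected open set
$\mathcal{R}$. It vanishes on a set of positive measure, so it vanishes
identically. By continuity it also vanishes when some of the loads are zero.
Hence the function \eqref{eq-probe} of $(r,z)$ is the same for the two systems,
for all $i\neq j$. We show that these functions determine first the weights and
then the distributions.

Put $p=\E G_i(R_j)\in[0,1]$. The function $\Phi_{ij}$ is holomorphic for small
$|r|$ and $|z|<2$, and $\Phi_{ij}=1+r(1-\kappa)(1-z)p+O(r^2)$. So the
coefficient of $r$ in \eqref{eq-probe} is
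$$
(1-\kappa)p+\Big(1+\frac1\kappa\Big)\big(1-(1-\kappa)p\big)z.
$$
Its constant term gives $(1-\kappa)p$, which is less than one. Its slope then
gives $\kappa$. Thus $\tilde\bg$ is proportional to $\bg$, and we may take
$\tilde\bg=\bg$. If all the weights are equal, (c) is proved.

Otherwise, let $g_i\neq g_j$. The function $\Phi_{ij}(r,\cdot)$ is holomorphic
for $\operatorname{Re}z<1/r$, and the operator
$1+\kappa^{-1}z\,\partial/\partial z$ is injective on power series. So the two
systems have the same $\Phi_{ij}$. Near $z=1$,
$$
\Phi_{ij}(r,z)=\sum_{k\geq0}\binom{1-\kappa}{k}(1-z)^k\,
\E\big(U_{i,r}(R_j)-1\big)^k.
$$
No binomial coefficient here vanishes, because $1-\kappa$ is nonzero and less
than one. Hence $\Phi_{ij}$ determines the moments, and so the distribution, of
the bounded random variable $U_{i,r}(R_j)$.

For $0<u<1$, let $\xi_j(u)=\inf\{t:G_j(t)\geq u\}>0$. As $U_{i,r}$ is continuous
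and nondecreasing, the $u$-quantile of $U_{i,r}(R_j)$ is
$$
U_{i,r}(\xi_j(u))=\sum_{k\geq0}r^kG_i^{*k}(\xi_j(u)).
$$
This is known for all $r\in(0,1)$. Therefore
$G_i^{*k}(\xi_j(u))=\tilde G_i^{*k}(\tilde\xi_j(u))$ for all $k$, and Lemma
\ref{lem-conv} gives
$$
\tilde\xi_j(u)=b_i\xi_j(u),\qquad b_i:=\E\tilde L_i/\E L_i.
$$
Thus $\tilde R_j$ is distributed as $b_iR_j$. The right-continuous density of
$R_j$, divided by its value at zero, is $\Prob\{L_j>\cdot\}$. So $\tilde L_j$ is
distributed as $b_iL_j$, and comparison of the means gives $b_j=b_i$.

This holds whenever $g_i\neq g_j$. Since the weights are not all equal, any two
classes with the same weight differ in weight from some third class. Hence all
the $b_i$ coincide, and (c) follows. \qed

\subsection{Proof of Theorem \ref{thm-bounds}}

\subsubsection{The trial functions.}\label{CaN}

For $i=1,\ldots,I$, define recursively
$$
v_i^+(\bz)=z_i\exp\Big(g_i\sum_{j<i}a_j^+(\bz)\Big),\qquad
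a_i^+(\bz)=\frac{1}{g_i}\ln\frac{1-q_i^+}{1-q_i^+v_i^+(\bz)}.
$$
Define $v_i^-$ and $a_i^-$ for $i=I,\ldots,1$ in the same way, using $q_i^-$ and
the sum over $j>i$. Put
$$
H^\pm=a_1^\pm+\ldots+a_I^\pm.
$$
The generating function of $\mathrm{NB}(\alpha,q)$ is $((1-q)/(1-qv))^\alpha$.
By induction, $v_i^\pm$ and $\exp(sa_i^\pm)$, $s\geq0$, are therefore
probability generating functions. They and $H^\pm$ are analytic in a
neighborhood of the closed unit polydisc, and $H^\pm(\one)=0$.

Let $P^\pm(\bz)$ and $P^{\pm,i}(\bz)$ be the generating functions of $\bQ^\pm$
and $\bQ^{\pm,i}$. Induction on $i$ in \eqref{eq-Q+} gives
$$
\E\Big[\prod_{j\leq i}z_j^{Q_j^+}\,\Big|\,(Q_j^+)_{j>i}\Big]
=\exp\Big(\sum_{j\leq i}g_ja_j^+
+\Big(\sum_{j\leq i}a_j^+\Big)\sum_{j>i}g_jQ_j^+\Big).
$$
The same calculation applies to the other three vectors, and we obtain
\begin{equation}\label{eq-pgf}
\begin{gathered}
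P^\pm=\exp\Big(\sum_jg_ja_j^\pm\Big),\\
P^{+,i}=\exp\Big(\sum_j\max(g_i,g_j)a_j^+\Big),\qquad
P^{-,i}=\exp\Big(\sum_j\min(g_i,g_j)a_j^-\Big).
\end{gathered}
\end{equation}
The calculation is valid for all $\bz\geq\zero$ as long as $q_i^\pm v_i^\pm<1$
at every step, and otherwise the generating function is infinite. In particular,
all these vectors have finite exponential moments. Writing
$\mathrm{e}^{\mathbf{y}}=(\mathrm{e}^{y_1},\ldots,\mathrm{e}^{y_I})$, we also see
that $\eta^+(\bc)$ and $\eta^-(\bc)$ are the least positive roots of
\begin{equation}\label{eq-root}
q_I^+v_I^+(\mathrm{e}^{s\bc})=1\qquad\text{and}\qquad
q_1^-v_1^-(\mathrm{e}^{s\bc})=1,
\end{equation}
respectively.

\subsubsection{Auxiliary results.}

\begin{lem}\label{lem-trial}
We have
\begin{equation}\label{eq-HP}
(1-\rho)(1+DH^\pm)=P^\pm,\qquad
(1-\rho)\frac{g_i}{\rho_i}\partial_iH^\pm=P^{\pm,i}.
\end{equation}
Moreover, there are probability generating functions $W_i^\pm$ and $V_i^\pm$
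such that
\begin{equation}\label{eq-fact}
(1-\rho)\,\mathcal{J}_iH^\pm=\pm\,W_i^\pm\,(V_i^\pm-1).
\end{equation}
\end{lem}

\begin{proof}
Take the upper sign, omit it from the notation, and put $H_i=a_1+\ldots+a_i$,
$H_0=0$. Since $Dv_i=g_iv_i(1+DH_{i-1})$, we have
$$
1+DH_i=\frac{1+DH_{i-1}}{1-q_iv_i}.
$$
The function $H_{i-1}$ does not depend on $z_i$, so
$$
\partial_iH_i=\frac{q_i}{g_i}\cdot\frac{\mathrm{e}^{g_iH_{i-1}}}{1-q_iv_i},
\qquad
\partial_iH_j=\frac{\partial_iH_{j-1}}{1-q_jv_j},\quad j>i.
$$
Now use the equalities
$$
\frac{1}{1-q_jv_j}=\frac{\mathrm{e}^{g_ja_j}}{1-q_j},\qquad
\prod_{j<i}(1-q_j)=\frac{\rho_i}{q_i},\qquad\prod_{j=1}^I(1-q_j)=1-\rho.
$$
They give
$$
(1-\rho)(1+DH)=\exp\Big(\sum_jg_ja_j\Big),\qquad
(1-\rho)\frac{g_i}{\rho_i}\partial_iH
=\exp\Big(g_i\sum_{j<i}a_j+\sum_{j\geq i}g_ja_j\Big).
$$
These two formulas do not depend on the order of the weights, so they also hold
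for $H^-$ with the order of the classes reversed. As $g_1\leq\ldots\leq g_I$,
comparison with \eqref{eq-pgf} proves \eqref{eq-HP}.

It follows that $(1-\rho)\mathcal{J}_iH^\pm=P^{\pm,i}-P^\pm$. This is
\eqref{eq-fact} with
\begin{align*}
W_i^+&=P^+,&V_i^+&=\exp\Big(\sum_{j<i}(g_i-g_j)a_j^+\Big),\\
W_i^-&=P^{-,i},&V_i^-&=\exp\Big(\sum_{j>i}(g_j-g_i)a_j^-\Big).
\end{align*}
All the differences of weights appearing here are nonnegative, so $V_i^\pm$ are
probability generating functions.
\end{proof}

In analogy with \eqref{eq-nu}, put $\nu^\pm(\bn)=P_\bn^\pm/((1-\rho)w(\bn))$ for
$\bn\neq\zero$. By \eqref{eq-HP},
$H^\pm(\bz)=\sum_\bn\nu^\pm(\bn)(\bz^\bn-1)$. Write
$\nu[\phi]=\sum_{\bn\neq\zero}\nu(\bn)\phi(\bn)$, and similarly for $\nu^\pm$.

\begin{prop}\label{prop-dcx}
If $\phi\in\mathcal{F}$ and $\phi(\zero)=0$, then
$\nu^-[\phi]\leq\nu[\phi]\leq\nu^+[\phi]$.
\end{prop}

\begin{proof}
By \eqref{eq-id} and \eqref{eq-fact},
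\begin{equation}\label{eq-key}
\pm(1-\rho)(H^\pm-A_\infty)=\sum_i\lambda_i\int_0^\infty
W_i^\pm(\bx(t))\big(V_i^\pm(\bx(t))-1\big)\big(F_i(t)-1\big)\dd t.
\end{equation}
Fix the sign, $i$ and $t$. The components of $\bx(t,\cdot)$ are probability
generating functions, and hence so are $W_i^\pm(\bx(t,\cdot))$ and
$V_i^\pm(\bx(t,\cdot))$. Let $\bX$ and $\bY$ have these two generating
functions, let $\bZ=\bZ_i(t)$, and take the three vectors independent. Set
$$
\Delta_{i,t}^\pm\phi=\phi(\bX+\bY+\bZ)-\phi(\bX+\bY)-\phi(\bX+\bZ)+\phi(\bX).
$$
The integrand in \eqref{eq-key} is the generating function of the signed measure
$\phi\mapsto\E\Delta_{i,t}^\pm\phi$. The total variation of this measure is at
most $4\Prob\{\bZ_i(t)\neq\zero\}$, which is integrable by \eqref{eq-mass}. So
we may equate coefficients in \eqref{eq-key}. For bounded $\phi$ with
$\phi(\zero)=0$, this gives
\begin{equation}\label{eq-key2}
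\pm(1-\rho)\big(\nu^\pm[\phi]-\nu[\phi]\big)
=\sum_i\lambda_i\int_0^\infty\E\Delta_{i,t}^\pm\phi\dd t.
\end{equation}
If $\phi$ is Lipschitz with constant $C$, then so are its truncations
$\max(-K,\min(\phi,K))$, and $|\Delta_{i,t}^\pm\phi|\leq2C|\bZ_i(t)|$. By
\eqref{eq-mass} and dominated convergence, \eqref{eq-key2} holds for all
Lipschitz $\phi$ with $\phi(\zero)=0$.

Splitting $\bY$ and $\bZ$ into unit steps expresses $\Delta_{i,t}^\pm\phi$ as a
sum of values of the functions $\nabla_k\nabla_l\phi$. It is therefore
nonnegative for $\phi\in\mathcal{F}$. This proves the proposition for Lipschitz
$\phi\in\mathcal{F}$.

For general $\phi\in\mathcal{F}$ with $\phi(\zero)=0$ and an integer $K\geq1$,
let
$$
\phi_K(\bn)=\phi(\bn\wedge K\one)+\phi(K\one)\,\omega_K(\bn),\qquad
\omega_K(\bn)=\sum_k(n_k-K)^+,
$$
where $\wedge$ is the componentwise minimum. If $n_k<K$, then
$\nabla_k\phi_K(\bn)=(\nabla_k\phi)(\bn\wedge K\one)$, which lies in
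$[0,\phi(K\one)]$. If $n_k\geq K$, then $\nabla_k\phi_K(\bn)=\phi(K\one)$. So
$\nabla_k\phi_K$ is bounded, nonnegative and nondecreasing in every coordinate.
Thus $\phi_K$ and $\omega_K$ are Lipschitz members of $\mathcal{F}$, and
$$
\nu^-[\phi_K]\leq\nu[\phi_K]\leq\nu^+[\phi_K],\qquad
\nu^-[\omega_K]\leq\nu[\omega_K]\leq\nu^+[\omega_K].
$$
The quantity $\nu^+[\omega_K]$ decays exponentially in $K$, while $\phi(K\one)$
grows at most polynomially. Hence the second term of $\phi_K$ contributes $o(1)$
to each of the three sums. Monotone convergence, applied to the first term,
completes the proof.
\end{proof}

The limits in the next lemma are those of \cite{KNB}. We include a proof of the
convergence.

\begin{lem}\label{lem-sep}
Fix $\bg$ and $\brho$, and let $B_i$ be exponential with parameter $\mu_i$. As
$\varepsilon\to0$, the vector $\bQ$ converges in distribution to $\bQ^+$ if
$\mu_i=\varepsilon^i$, and to $\bQ^-$ if $\mu_i=\varepsilon^{-i}$.
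\end{lem}

\begin{proof}
By \eqref{eq-nu} and Proposition \ref{prop-dcx} with $\phi=w^2$, we have
$\E w(\bQ)\leq\E w(\bQ^+)$. So the family of distributions is tight. The rest of
the proof does not use the order of the weights, and it is enough to treat
$\mu_i=\varepsilon^i$.

Let $\bN$ be a subsequential limit, and write $\bN_{>k}=(N_j)_{j>k}$. Equate the
stationary probability fluxes into and out of the set
$\{\bn:n_k\leq m,\ \bn_{>k}=\mathbf{s}\}$. The classes $j<k$ contribute nothing,
and the classes $j>k$ contribute $O(\varepsilon^{k+1})$. Divide by
$\varepsilon^k$ and pass to the limit:
\begin{equation}\label{eq-flux}
\rho_k\Prob\{N_k=m,\ \bN_{>k}=\mathbf{s}\}
=\E\Big[\frac{g_kN_k}{w(\bN)};\ N_k=m+1,\ \bN_{>k}=\mathbf{s}\Big].
\end{equation}
Summation over $m\geq0$ gives $\E[g_kN_k/w(\bN)\mid\bN_{>k}]=\rho_k$ for every
$k$. Hence, given $(N_k,\bN_{>k})$, the classes $j<k$ receive on average the
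share $\sum_{j<k}\rho_j$ of the server. On the event $N_k>0$ the shares of all
classes add up to one, so there
$$
\Big(\sum_{j\geq k}g_jN_j\Big)\,
\E\Big[\frac{1}{w(\bN)}\,\Big|\,N_k,\bN_{>k}\Big]=1-\sum_{j<k}\rho_j.
$$
Substituting this into \eqref{eq-flux}, we get
$$
\Prob\{N_k=m+1,\ \bN_{>k}=\mathbf{s}\}
=q_k^+\,\frac{m+1+\sum_{j>k}g_js_j/g_k}{m+1}\,
\Prob\{N_k=m,\ \bN_{>k}=\mathbf{s}\}.
$$
This recursion characterizes the conditional distribution \eqref{eq-Q+}.
\end{proof}

\subsubsection{Final part of the proof of Theorem \ref{thm-bounds}.}

Let $f\in\mathcal{F}$. We may assume that $f(\zero)=0$, so that $f\geq0$. The
product $wf$ is nondecreasing, and
$$
\nabla_k\nabla_l(wf)(\bn)=w(\bn)\nabla_k\nabla_lf(\bn)
+g_k\nabla_lf(\bn+\one_k)+g_l\nabla_kf(\bn+\one_l)\geq0.
$$
Thus $wf\in\mathcal{F}$. Since $\E f(\bQ)=(1-\rho)\nu[wf]$ and
$\E f(\bQ^\pm)=(1-\rho)\nu^\pm[wf]$, Proposition \ref{prop-dcx} gives
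\eqref{eq-main}.

In particular, $\E|\bQ|^k\leq\E|\bQ^+|^k$ for every positive integer $k$. So
$f(\bQ)$ is uniformly integrable along the two families of Lemma \ref{lem-sep},
and its expectation tends to $\E f(\bQ^+)$ and $\E f(\bQ^-)$, respectively. \qed

\begin{rem}\label{rem-strict}
Let $g_1<g_I$ and $\phi(\bn)=w(\bn)n_1$. Use \eqref{eq-key2} for $\phi_K$ with
the lower sign, keep only the term $i=1$, and apply Fatou's lemma. This gives
$$
\E Q_1-\E Q_1^-\geq\lambda_1\int_0^\infty\E w(\bY)\,\Prob\{L_1>t\}\dd t>0,
$$
because $\Prob\{\bY=\zero\}=V_1^-(\bx(t,\zero))<1$ for small $t$. The value
$\E Q_1^-=\rho_1/(1-\rho)$ is the mean under Egalitarian PS. So with unequal
weights the Egalitarian product form fails at every load vector and for all
service time distributions.
\end{rem}

\subsection{Proof of Theorem \ref{thm-decay}}

Decay rates are not in general continuous under convergence in distribution, so
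Lemma \ref{lem-sep} is not enough. The next lemma supplies the missing
uniformity. Put $m(\bz)=P(\bz)/(1-\rho)$, and let $\preceq$ denote the
coefficientwise order of power series in $\bz$.

\begin{lem}\label{lem-ric}
We have $g_1(m^2-m)\preceq Dm\preceq g_I(m^2-m)$.
\end{lem}

\begin{proof}
We work in the open unit polydisc. Put $M(t)=1+DA(t)$ for $t\geq0$ and $M(t)=0$
for $t<0$. The coefficients of $M(t)$ increase with $t$ to those of $m$. By
\eqref{eq-chi},
$$
D\chi_i(t,l)=g_i\chi_i(t,l)\big(M(t)-M(t-l)\big)
$$
both for $l\leq t$ and for $l>t$. Define
\begin{align*}
\mathcal{K}u(t)&=\sum_i\lambda_ig_i\,
\E\big[\chi_i(t,L_i)\big(u(t)-u(t-L_i)\big)\big],\\
\gamma_i(t)&=\lambda_ig_i\,
\E\big[\chi_i(t,L_i)\big(M(t)-M(t-L_i)\big)^2\big]\succeq0.
\end{align*}
Apply $D$ once and twice to \eqref{eq-A}, and use the identity
$2y(y-\bar y)=y^2-\bar y^2+(y-\bar y)^2$. For $t>0$ this gives
$$
M'=\mathcal{K}M,\qquad(DM)'=\mathcal{K}(DM)+\sum_ig_i\gamma_i,\qquad
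(M^2)'=\mathcal{K}(M^2)+\sum_i\gamma_i.
$$
Let $u$ be either $DM-g_1(M^2-M)$ or $g_I(M^2-M)-DM$. Then $u(t)=0$ for
$t\leq0$, and $u'=\gamma+\mathcal{K}u$ with $\gamma\succeq0$. That is,
$$
u'(t)=\gamma(t)+\int_0^t\Big(\sum_i\lambda_ig_i\,
\E\big[\chi_i(t,L_i);\,L_i>t-s\big]\Big)u'(s)\dd s.
$$
The kernel of this Volterra equation is bounded and has nonnegative
coefficients. Its Neumann series shows that $u'\succeq0$. Hence $u(t)\succeq0$,
and we let $t\to\infty$.
\end{proof}

We now prove the theorem. The functions $\langle\bc,\bn\rangle^k$ belong to
$\mathcal{F}$. Summing \eqref{eq-main} over the exponential series gives
\begin{equation}\label{eq-exp}
\E\mathrm{e}^{s\langle\bc,\bQ^-\rangle}\leq\E\mathrm{e}^{s\langle\bc,\bQ\rangle}
\leq\E\mathrm{e}^{s\langle\bc,\bQ^+\rangle},\qquad s\geq0.
\end{equation}
This proves the inequalities. For their sharpness, let $m^\varepsilon$ and
$\eta^\varepsilon$ refer to the systems of Lemma \ref{lem-sep}.

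First take the family that converges to $\bQ^+$. Suppose that
$0<s<s_1<\eta^\varepsilon(\bc)$ along a sequence $\varepsilon\to0$. By
\eqref{eq-exp} with $\bg$ in place of $\bc$, there is $\delta_0>0$ such that
$m^\varepsilon(\mathrm{e}^{\delta_0\bg})<\infty$ for all $\varepsilon$. By
H\"older's inequality, $y(u)=m^\varepsilon(\mathrm{e}^{s\bc+u\bg})$ is finite
for $u\leq\delta:=(1-s/s_1)\delta_0$. For $u<\delta$, Lemma \ref{lem-ric} gives
$$
\frac{\mathrm{d}}{\mathrm{d}u}\Big(1-\frac1y\Big)\geq g_1\Big(1-\frac1y\Big).
$$
As $1-1/y\leq1$, it follows that $y(0)\leq(1-\mathrm{e}^{-g_1\delta})^{-1}$.
This bound does not depend on $\varepsilon$, so Fatou's lemma gives
$s\leq\eta^+(\bc)$. Therefore $\eta^\varepsilon(\bc)\to\eta^+(\bc)$.

Next take the family that converges to $\bQ^-$. Let $m_K$ be the part of the
series $m^\varepsilon$ with $|\bn|\leq K$. By Lemma \ref{lem-ric},
$Dm_K\leq g_Im_K^2$ at all positive arguments. So
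$s\mapsto1/m_K(\mathrm{e}^{s\bc})$ is Lipschitz with the constant
$C=g_I\max_i(c_i/g_i)$. Letting $K\to\infty$, we obtain the same for
$1/m^\varepsilon(\mathrm{e}^{s\bc})$, where $1/\infty=0$.

Fix $0<s_1<\eta^-(\bc)$, put $m^-=P^-/(1-\rho)$, and let
$\delta=1/(4Cm^-(\mathrm{e}^{s_1\bc}))$. Suppose that
$m^\varepsilon(\mathrm{e}^{s\bc})\to m^-(\mathrm{e}^{s\bc})$ for some
$s\in[0,s_1]$. By the Lipschitz bound,
$m^\varepsilon(\mathrm{e}^{(s+2\delta)\bc})$ stays bounded as $\varepsilon\to0$.
Uniform integrability then extends the convergence to all of $[0,s+\delta]$.
Starting from $s=0$, we reach $s_1$ in finitely many steps. Hence
$\eta^\varepsilon(\bc)\geq s_1$ for small $\varepsilon$, and
$\eta^\varepsilon(\bc)\to\eta^-(\bc)$. \qed

\subsection{Proof of Theorem \ref{thm-soj}}

Let a tagged $k$-flow of size $b$ enter the stationary system, and put
$\tau=b/g_k$. Let $\bX(s)$ be the vector of the other flows present at virtual
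time $s$ after its arrival. Then
\begin{equation}\label{eq-T}
\frac{T_k(b)}{b}=\frac1\tau\int_0^\tau\Big(1+\frac{w(\bX(s))}{g_k}\Big)\dd s.
\end{equation}

\begin{lem}\label{lem-tag}
For every $f\in\mathcal{F}$,
$$
\E f(\bQ^{-,k})\leq\frac1\tau\int_0^\tau\E f(\bX(s))\dd s\leq\E f(\bQ^{+,k}).
$$
\end{lem}

\begin{proof}
We may assume that $f\geq0$. Add a class $0$ with weight $g_k$, constant size
$b$ and a small arrival rate $\lambda_0$, and place it next to class $k$ in the
ordering. Mark the enlarged system by a hat, and let $f$ act only on the
coordinates $1,\ldots,I$. The function $\phi(n_0,\bn)=n_0f(\bn)$ satisfies the
conditions of Proposition \ref{prop-dcx}. By \eqref{eq-HP},
$$
(1-\hat\rho)\frac{g_k}{\rho_0}\,\hat\nu^\pm[\phi]=\E f(\hat\bQ^{\pm,0}).
$$
By \eqref{eq-nu} and Campbell's formula for the arrivals of class $0$,
$$
(1-\hat\rho)\frac{g_k}{\rho_0}\,\hat\nu[\phi]
=\frac{g_k}{\lambda_0b}\,\E\frac{\hat Q_0f(\hat\bQ)}{\hat w(\hat\bQ)}
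=\frac1\tau\int_0^\tau\E f(\hat\bX(s))\dd s.
$$
Indeed, each $0$-flow contributes the integral of $f/\hat w$ over its real
sojourn, which is the integral of $f$ over its virtual lifetime. So the last
expression lies between $\E f(\hat\bQ^{-,0})$ and $\E f(\hat\bQ^{+,0})$.

Let $\lambda_0\to0$. By \eqref{eq-pgf}, the generating functions of
$\hat\bQ^{\pm,0}$ converge to $P^{\pm,k}$ in a neighborhood of the closed unit
polydisc. So the two bounds converge to $\E f(\bQ^{\pm,k})$.

To treat the middle term, realize the arrival processes of class $0$ as
decreasing thinnings of a single one, and insert the tagged flow at time zero.
The busy period containing time zero is finite, and it shrinks as $\lambda_0$
decreases. So almost surely it eventually contains no $0$-flow other than the
tagged one, and then $\hat\bX$ coincides with $\bX$ on $[0,\tau]$. The upper
bound, applied to the powers of $|\bn|$, gives the uniform integrability needed
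to pass to the limit.
\end{proof}

\textit{Proof of} (i). By \eqref{eq-HP},
$$
\E Q_k^\pm=(1-\rho)\sum_\bn n_kw(\bn)\nu^\pm(\bn)
=\rho_k\,\E\big[1+w(\bQ^{\pm,k})/g_k\big].
$$
So the bounds follow from \eqref{eq-T} and Lemma \ref{lem-tag} with
$f=1+w/g_k$. By Little's law, $\E Q_k/\rho_k$ is the average of $\E T_k(b)/b$
with respect to the probability measure $b\,\Prob\{B_k\in\mathrm{d}b\}/\E B_k$.
By Theorem \ref{thm-bounds}, each bound is therefore approached for suitable
systems and sizes. A change of the time unit makes the size equal to any
prescribed $b$.

\textit{Proof of} (ii). Suppose that $h$ grows at most linearly. Then
$f=h(1+w/g_k)$ belongs to $\mathcal{F}$, and the claim follows from Jensen's
inequality in \eqref{eq-T} and Lemma \ref{lem-tag}. A general $h$ is an
increasing limit of such functions.

\textit{Proof of} (iii). We first check that $T_k(b)/b\to1/(1-\rho)$ in
probability as $b\to\infty$. The difference $T_k(b)-b$ is the service given to
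the other flows up to virtual time $\tau$. The flows present initially and their
descendants require a finite amount of work, whose distribution does not depend
on $b$. By \eqref{eq-mass} and the law of large numbers, the families of the
children of the tagged flow require $(1+o(1))\,b\rho/(1-\rho)$ in total. The
part of this work that is done after $\tau$ has the mean
$$
g_k\int_0^\tau\sum_j\lambda_j\int_s^\infty\E w(\bZ_j(t))\dd t\dd s=o(\tau).
$$
This proves the convergence.

The rest follows the moment method of N\'u\~nez-Queija \cite{NQ}. Let $-\alpha$
be the index of regular variation, and fix $p>\alpha$ and a small $\delta>0$. By
(ii), $C=\sup_b\E(T_k(b)/b)^p$ is finite. Markov's inequality and Karamata's
theorem give
$$
\Prob\{T_k>t,\ B_k\leq\delta t\}\leq Ct^{-p}\,\E[B_k^p;\,B_k\leq\delta t]
\sim\frac{C\alpha}{p-\alpha}\,\delta^{p-\alpha}\,\Prob\{B_k>t\}.
$$
By the convergence just proved, $\Prob\{T_k(b)>t\}$ tends to zero uniformly over
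$\delta t<b\leq(1-\rho-\delta)t$, and to one uniformly over
$b>(1-\rho+\delta)t$. So all limit points of $\Prob\{T_k>t\}/\Prob\{B_k>t\}$ lie
between $(1-\rho+\delta)^{-\alpha}$ and
$(1-\rho-\delta)^{-\alpha}+O(\delta^{p-\alpha})$. Letting $\delta\to0$ completes
the proof. \qed

\section{Comparison with the earlier bounds}\label{Num}

Multiplying out \eqref{eq-Q+} and \eqref{eq-Q-}, we find
\begin{align*}
P_\bn^+&=(1-\rho)\prod_{i=1}^I
\Big(1+\sum_{j>i}\frac{g_jn_j}{g_i}\Big)_{n_i}\frac{(r_i^+)^{n_i}}{n_i!},&
r_i^+&=\rho_i\prod_{j<i}(1-q_j^+)^{g_i/g_j-1},\\
P_\bn^-&=(1-\rho)\prod_{i=1}^I
\Big(1+\sum_{j<i}\frac{g_jn_j}{g_i}\Big)_{n_i}\frac{(r_i^-)^{n_i}}{n_i!},&
r_i^-&=\rho_i\prod_{j>i}(1-q_j^-)^{g_i/g_j-1}.
\end{align*}
Here $r_i^+\leq\rho_i\leq r_i^-$. Replacing $r_i^\pm$ by $\rho_i$ and
renormalizing gives the bounds of \cite{BP04}. In \cite{Abramov} the lower one
is denoted by $P_\bn^{(1)}$ and the upper one by $P_\bn^{(2)}$. For $I=2$, the
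latter can be normalized only if $\rho_2<(1-\rho_1)^{g_2/g_1}$.

Table \ref{tab} compares the resulting bounds on the mean total number of flows,
for the loads $\rho_1=0.2$ and $\rho_2=0.3$ used in \cite{Abramov}. For the same
loads and $g_2/g_1=2$, equations \eqref{eq-root} with $\bc=\one$ are quadratic in
$\mathrm{e}^s$. The infimum of $\mathrm{e}^{\eta(\one)}$ over all service time
distributions is $8-\sqrt{39}\approx1.755$, and the supremum is
$(\sqrt{1561}-21)/8\approx2.314$. The Egalitarian value is $2$.

\begin{table}[ht]
\begin{center}
\caption{Bounds on $\E(Q_1+Q_2)$ for $\rho_1=0.2$ and $\rho_2=0.3$}\label{tab}
\begin{tabular}{c|c|c|c|c}\hline
$g_2/g_1$ & Lower bound & Exact & Exact & Upper bound\\
 & of \cite{BP04} & infimum & supremum & of \cite{BP04}\\ \hline
1 & 1.000 & 1.000 & 1.000 & 1.000\\
2 & 0.810 & 0.914 & 1.150 & 1.574\\
4 & 0.738 & 0.871 & 1.450 & 5.724\\
6 & 0.717 & 0.857 & 1.750 & $\infty$\\ \hline
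\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks and an open problem}\label{Conclusion}

With unequal weights, the stationary probabilities of DPS, as functions of the
loads, retain all information about the service time distributions except the
unit of time. Yet the expected costs from $\mathcal{F}$ and the decay rates stay
in explicit intervals fixed by the weights and loads. The worst case is
approached when flows of larger weight are much longer than flows of smaller
weight, and the best case when they are much shorter.

The upper bound in Theorem \ref{thm-bounds} does not extend in general to all
increasing functions. Let $I=3$ and $g_1<g_2<g_3$, and take exponential service
times with
$(\mu_1,\mu_2,\mu_3)=(\varepsilon^2,\varepsilon,\varepsilon^3)$. By the proof of
Lemma \ref{lem-sep}, the limiting distribution $P_\bn^*$ is given by
\eqref{eq-Q+} with classes $1$ and $2$ interchanged. Hence
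$P_\zero^*=P_\zero^+$ and
$$
\frac{P_{\one_3}^*}{P_{\one_3}^+}
=\left(\frac{1-\rho_1-\rho_2}{(1-\rho_1)(1-\rho_2)}\right)^{g_3/g_1-g_3/g_2}<1.
$$
So for small $\varepsilon$ the upper bound fails for the indicator of the
complement of $\{\zero,\one_3\}$, which is an increasing function.

Theorem \ref{thm-char} leaves open the possibility that two systems not related
as in (c) agree on a null set of load vectors. Remark \ref{rem-strict} excludes
this when one of them is Egalitarian. We do not know whether it can happen
otherwise. Does the stationary distribution of a DPS system with unequal weights,
at a \textit{single} load vector, determine the service time distributions up to
a common scale?

\end{document}
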